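\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MIC}{\mathrm{MIC}}

\begin{document}
\title{The Exact Limit and Convergence Rate of the Uniform Maximal Information Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform maximal information coefficient (U-MIC) of Mousavi and Baraniuk measures dependence with equal-width grids. Its main guarantee is convergence to 1 on the graph of a function with bounded derivative. In this paper, we identify its almost sure limit for bounded data and remove the smoothness assumption altogether. For data on curves, bounded or not, we give a necessary and sufficient condition for convergence to 1 and the exact rate, constant included, outside an explicit exceptional case. The same formula accounts for heavy tails and small noise.
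\end{abstract}

\section{Introduction}
Screening a large dataset for related pairs of variables requires a score that is cheap to compute and that recognizes a relationship of any shape. The pairs are then ranked by their scores. It therefore matters both whether a noiseless relationship eventually receives the top score and how quickly it gets there.

Many such scores have been studied. The author in \cite{chatterjee} has introduced a rank statistic whose limit is 0 exactly under independence and 1 exactly under functional dependence. The authors in \cite{mid} have proposed the mutual information dimension, which records how fast mutual information grows as a grid is refined.

The maximal information coefficient (MIC) \cite{mic} maximizes a normalized mutual information over all grids with fewer than $B(n)$ cells, where $n$ is the sample size. Its authors have shown that it tends to 1 on nowhere-constant functions and on finite unions of suitable differentiable curves. The authors in \cite{reshef16} have identified its population value, and the consistency proof has been corrected in \cite{lj} for $B(n)=O(n^{\alpha})$, $\alpha<1/2$. The authors in \cite{lja} have proved consistency of a variant that optimizes over subgrids of an equal-width grid on a known bounded box. These consistency results control the sampling error. They do not quantify what is lost by stopping at $B(n)$ cells.

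The U-MIC \cite{mb} does not optimize the grid lines at all. It cuts the sample range of each variable into equal parts. The main result of \cite{mb}, Proposition III.1 there, states that the U-MIC tends to 1 if $Y=g(X)$ and $g$ has a bounded derivative. The proof is given on the unit square, uses a density for $Y$, and treats cell frequencies as exact probabilities. No rate is stated, and we know of no later analysis of this statistic.

In this paper, we determine the asymptotic behavior of the U-MIC, which we denote by $U_n$. All our limits hold almost surely, for the grids actually computed from the data.
\begin{itemize}
\item For bounded data we find the limit of $U_n$. It is 1 for \emph{every Borel function} $g$ such that $Y=g(X)$ has a density.
\item Our main result, Theorem \ref{th:main}, treats countable unions of curves, which need not be functional or bounded. It involves two explicit quantities $m_n$ and $u_n$. Apart from one exceptional configuration, $U_n\to1$ if and only if $u_n/m_n\to\infty$, and then $1-U_n\sim m_n/u_n$. For bounded data this reads
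\[
1-U_n\sim\frac{2\min\{\Delta_X+H(X|Y),\,\Delta_Y+H(Y|X)\}}{\log B(n)},
\]
where $\Delta$ is the divergence of a marginal from the uniform law on its range.
\item For power-law tails we compute the limit. It is less than 1, and can be 0 even when $Y=X$.
\item We find the optimal constant for H\"older functions, the exact effect of small noise, and the corresponding rate for the MIC itself.
\end{itemize}

The proofs rest on the entropy of finely quantized variables, a subject that goes back to \cite{renyi}. The authors in \cite{koliander} have developed entropy for laws on rectifiable sets. The authors in \cite{geiger} have computed $H(X|g(X))$ for piecewise monotone $g$, and Lemma \ref{lem:identity} is their formula extended to several branches. The authors in \cite{bian} have conjectured an expansion of the mutual information between $X$ and $g(X)$ when both are quantized with the same mesh. We need meshes of different orders, and make no claim about that conjecture.

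Section \ref{sec:def} gives the definitions and a sampling bound. Section \ref{sec:main} contains the results and their proofs. Section \ref{sec:ex} works out examples, and Section \ref{sec:con} concludes.

\section{The Uniform Maximal Information Coefficient}\label{sec:def}
\subsection{Definition and Notation}
Logarithms are natural, $\log^+=\max(\log,0)$, $H_2$ is the binary entropy, and $h$ is differential entropy. The dataset $D_n$ consists of the first $n$ terms of an i.i.d.\ sequence with the law of $(X,Y)$, where neither variable is constant. As in \cite{mic,mb}, the budget $B=B(n)$ satisfies $B\to\infty$ and $B=O(n^{1-\epsilon})$ for some $\epsilon>0$.

Let $R_X=x_{\max}-x_{\min}$ be the sample range. The points $x_{\min}+iR_X/k$, $0<i<k$, cut the line into $k$ intervals, each cut point belonging to the interval on its right. We call this partition $P_k$, and define $R_Y$ and $Q_\ell$ in the same way. If $\hat I(k,\ell)$ is the empirical mutual information of the grid $(P_k,Q_\ell)$, the U-MIC is
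\begin{equation}
U_n=\max_{k,\ell\ge2,\;k\ell<B}\frac{\hat I(k,\ell)}{\log\min(k,\ell)}.
\end{equation}
We call the grids in this maximum \emph{admissible}. The MIC also maximizes over the cut points, so $U_n\le\MIC\le1$.

In the proofs we fix a realization of the data. Then $(X,Y)$ denotes a fresh draw, and the grids are deterministic. Inside $H$, $I$ and $\PP$, a partition stands for the index of the interval that contains the corresponding variable.

The \emph{range} of $X$ is the smallest closed interval that contains $X$ almost surely, and $\rho_X\le\infty$ is its length. Thus $R_X\to\rho_X$. For bounded $X$, we let $P_k^*$ be the partition of the range into $k$ equal parts, and put $\Delta_X=\log\rho_X-h(X)\ge0$ if $X$ has a density. We define $\rho_Y$, $Q^*_\ell$ and $\Delta_Y$ likewise.

\subsection{Sampling Error}
The following is a standard bound for data-dependent partitions, in the manner of \cite{ln}.

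\begin{lemma}\label{lem:sample}
Let $D_n$ consist of $n$ i.i.d.\ points whose law may depend on $n$. Almost surely, the empirical and true mutual informations differ by $O(n^{-\epsilon/4})$, uniformly over all grids with at most $B$ cells. Moreover, for large $n$, each variable falls outside its sample extremes with probability at most $2n^{-\epsilon/3}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:sample}]
Consider all unions of cells of such grids. There are at most $B^2$ grid shapes, each with at most $B$ lines, and a line can split $n$ points in at most $n+1$ ways. Hence these unions pick out at most $s=B^2(2n+2)^B$ subsets of any $n$ points.

By the Vapnik--Chervonenkis inequality \cite[Thm.~12.5]{dgl}, the probability that some union has empirical and true masses differing by more than $t$ is at most $8se^{-nt^2/32}$. For $t=n^{-\epsilon/3}$ this is summable. Thus, eventually, the two laws on the cells of every grid are within total variation $t$.

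By coupling and Fano's inequality, each of the three entropies in the mutual information then changes by at most $t\log B+H_2(t)$. The last claim follows by applying the mass bound to half-planes that contain no data.
\end{proof}

In particular, $U_n=O(n^{-\epsilon/4})$ almost surely whenever $X$ and $Y$ are independent.

\section{The Limit and the Rate of the U-MIC}\label{sec:main}
\subsection{Noiseless Setting}
We begin with the limit for bounded data. Expressing it through partitions of a single axis follows the description of the population MIC in \cite{reshef16}.

\begin{proposition}\label{pro:limit}
Let $X$ and $Y$ be bounded, with no atom at a cut point of any $P^*_k$ or $Q^*_\ell$, respectively. Then, almost surely,
\[
U_n\to U_\infty(X,Y):=\sup_{r\ge2}\frac{\max\{I(P_r^*;Y),I(X;Q_r^*)\}}{\log r}.
\]
The limit is 0 if and only if $X$ and $Y$ are independent.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{pro:limit}]
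For fixed $k$ and $\ell$ the cut points converge, so $\PP(P_k\ne P_k^*)$ and $\PP(Q_\ell\ne Q_\ell^*)$ tend to 0. Lemma \ref{lem:sample} gives $\hat I(k,\ell)\to I(P_k^*;Q_\ell^*)$. As $k$ runs through the powers of two, $I(P_k^*;Q_r^*)$ increases to $I(X;Q_r^*)$, and likewise with the axes exchanged. Hence $\liminf U_n\ge U_\infty$.

For the upper bound, take a grid with, say, $\ell\le k$. Then
\[
I(P_k;Q_\ell)\le I(X;Q_\ell^*)+H(Q_\ell|Q_\ell^*).
\]
The last term tends to 0 for each fixed $\ell$. Once $R_Y>\rho_Y/2$, it is at most $\log3$ for all $\ell$, because a cell of $Q^*_\ell$ meets at most three cells of $Q_\ell$. Therefore $\sup_\ell H(Q_\ell|Q_\ell^*)/\log\ell\to0$, and Lemma \ref{lem:sample} gives $\limsup U_n\le U_\infty$.

The last claim holds because the partitions $Q_r^*$ generate the Borel subsets of the range.
\end{proof}

\begin{corollary}\label{cor:borel}
Let $X$ and $Y=g(X)$ be bounded, where $g$ is Borel. Suppose that $Y$ has a density, or that $X$ has a density and the level sets of $g$ are countable. Then $U_n\to1$ almost surely.
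\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:borel}]
Neither variable has atoms. By \cite{renyi}, the entropy of a bounded variable quantized into $r$ equal cells is $(1+o(1))\log r$ if it has a density, and $o(\log r)$ if it is discrete. In the first case, $I(X;Q_r^*)=H(Q_r^*)\sim\log r$. In the second, $H(P_r^*)\sim\log r$, while $H(P_r^*|Y)=o(\log r)$ by bounded convergence.
\end{proof}

We now turn to rates and to unbounded data. We call $(X,Y)$ a \emph{curve association} if the following conditions hold.
\begin{itemize}
\item Both variables have densities, $f_X$ and $f_Y$, with finite differential entropies, and $\E\log(1+|X|+|Y|)<\infty$.
\item $Y=g_J(X)$, where $g_j:\mathbb{R}\to\mathbb{R}$ is $L_j$-Lipschitz and the label $J\in\{1,2,\dots\}$ is a Borel function of $(X,Y)$, with $H(J)<\infty$ and $\E\log(1+L_J)<\infty$.
\item The slope $S=|g_J'(X)|$, which exists almost surely, satisfies $\lambda:=\E\log S>-\infty$.
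\end{itemize}
Allowing countably many pieces accommodates several branches, jumps, and unbounded slopes. For example, the uniform law on a circle qualifies: cut the circle into arcs at the points where the absolute slope is $2,4,8,\dots$.

\begin{lemma}\label{lem:identity}
In a curve association, the conditional law of each variable given the other is discrete, and the conditional entropies $H(X|Y)$ and $H(Y|X)$ are finite. The constants
\[
c_X=h(X)-H(X|Y),\qquad c_Y=h(Y)-H(Y|X)
\]
satisfy $c_Y-c_X=\lambda$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:identity}]
Let $f_j$ be the density of $\PP(X\in\cdot,J=j)$. We choose it to vanish unless $J(x,g_j(x))=j$ and $g_j'(x)$ exists and is nonzero. Given $X$, the variables $J$ and $Y$ determine each other. So the conditional mass of $Y$ is $p(Y|X)=f_J(X)/f_X(X)$, and $H(Y|X)=H(J|X)<\infty$.

For Lipschitz $g$ and Borel $\psi\ge0$, the area formula \cite[Sec.~3.3]{eg} states that $\int\psi|g'|\,dx=\int\sum_{x\in g^{-1}(y)}\psi(x)\,dy$. Thus, for Borel $\varphi\ge0$,
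\[
\E\varphi(X,Y)=\int\sum_j\sum_{x\in g_j^{-1}(y)}\varphi(x,y)\frac{f_j(x)}{|g_j'(x)|}\,dy,
\]
where terms with $f_j(x)=0$ are omitted. Hence $X$ is discrete given $Y$, with conditional mass satisfying
\[
p(X|Y)\,f_Y(Y)\,S=f_J(X)=p(Y|X)\,f_X(X).
\]
Taking logarithms and expectations finishes the proof.
\end{proof}

The next lemma is the main estimate. To use it again in the noisy setting, we state it for $W=Y+\sigma Z$ with $0\le\sigma\le1$. Here $Z$ is independent of $(X,Y)$, has a density with finite $h(Z)$, and satisfies $\E\log(1+|Z|)<\infty$. In this subsection only $\sigma=0$ is needed. We write $[x]_\delta=\lfloor(x-s)/\delta\rfloor$, where the offset $s$ is arbitrary and may differ between the axes.

\begin{lemma}\label{lem:quant}
Let $(X,Y)$ be a curve association and $K=I([X]_\delta;[W]_\eta)$. The following hold along any sequence of meshes, offsets and noise levels with $\sigma\to0$.
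\begin{itemize}
\item[(a)] $K\le\min\{\log^+\frac1\delta,\log^+\frac1\eta,\log\frac1\sigma\}+O(1)$.
\item[(b)] If $\eta\to0$, then $K\le\log\frac1\eta+c_Y+o(1)$, with equality if also $\delta+\sigma=o(\eta)$.
\item[(c)] If $\delta\to0$, then $K\le\log\frac1\delta+c_X+o(1)$, with equality if also $\eta+\sigma=o(\delta)$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:quant}]
Let $N$ be an integer variable and $p=\PP(N\ne0)$. Gibbs' inequality with the weights $3/(\pi^2i^2)$, $i\ne0$, gives
\begin{equation}\label{eq:gibbs}
H(N)\le H_2(p)+2p+2\E\log^+|N|.
\end{equation}
In particular, $H(N)\to0$ if $p\to0$ and $\log^+|N|$ is dominated by a fixed integrable variable.

\emph{Part (a).} By \eqref{eq:gibbs}, $H(\lfloor W\rfloor)=O(1)$. Also $H([W]_\eta)\le H(\lfloor W\rfloor)+\log(2+1/\eta)$, and similarly for $X$. If $\sigma>0$, data processing gives
\[
K\le I(Y;W)=h(W)-h(Z)+\log(1/\sigma),
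\]
and $h(W)\le H(\lfloor W\rfloor)$.

\emph{Marginal entropies.} We claim that, as $\eta\to0$,
\begin{equation}\label{eq:marg}
H([W]_\eta)=\log(1/\eta)+h(Y)+o(1).
\end{equation}
Let $\tilde W$ be uniform on the cell containing $W$. Then
\[
H([W]_\eta)+\log\eta=h(\tilde W)\ge h(W)\ge h(W|Z)=h(Y).
\]
With $q$ the Cauchy density, $h(\tilde W)=-\E\log q(\tilde W)-D_{\rm KL}(\tilde W\|q)$. Since $|\tilde W-Y|\le\eta+\sigma|Z|$, the first term tends to $-\E\log q(Y)$ by dominated convergence. Relative entropy is lower semicontinuous under weak convergence, so $\limsup h(\tilde W)\le h(Y)$. This proves \eqref{eq:marg}. The same argument gives $H([X]_\delta)=\log(1/\delta)+h(X)+o(1)$ as $\delta\to0$.

\emph{Upper bounds in (b) and (c).} We have $K\le H([W]_\eta)-H([W]_\eta|X)$. Let $(Y',Z')$ be a conditionally independent copy of $(Y,Z)$ given $X$. Then
\[
H([W]_\eta|X)\ge-\E\log\PP\big(|Y'+\sigma Z'-W|\le\eta\,\big|\,X,Y,Z\big).
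\]
The inner probability has limit superior at most $p(Y|X)$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf H([W]_\eta|X)\ge H(Y|X).
\end{equation}
With \eqref{eq:marg}, this gives the inequality in (b). For (c), apply the same reasoning to $K\le H([X]_\delta)-H([X]_\delta|Y)$.

\emph{Reduction for the lower bounds.} From now on both meshes tend to 0. For each $j$ we have $\PP(J=j|[X]_\delta)\to\PP(J=j|X)$ in $L^1$, as one sees by approximating the limit by a uniformly continuous function of $X$. So the contribution of the label $j$ to $H(J|[X]_\delta)$ converges. By Jensen's inequality it is at most $-\PP(J=j)\log\PP(J=j)$, which is summable. Hence $H(J|[X]_\delta)\to H(J|X)=H(Y|X)$.

Put $A=H([W]_\eta\,|\,[X]_\delta,J)$. By the chain rule and \eqref{eq:marg},
\begin{align}
K&\ge H([W]_\eta)-H(J|[X]_\delta)-A\nonumber\\
&=\log(1/\eta)+c_Y-A+o(1).\label{eq:reduce}
\end{align}
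Let $\xi$ be the center of the cell containing $X$, and $T=g_J(\xi)$. Then $T$ is a function of $([X]_\delta,J)$, and $|Y-T|\le L_J\delta$.

\emph{Equality in (b).} Take $N=[W]_\eta-[T]_\eta$. Then $A\le H(N)$, and eventually $|N|\le1+L_J+|Z|$. If $N\ne0$, then $Y$ is within $L_J\delta+\sigma|Z|$ of a cut point. Fix $\tau\in(0,1/2)$. The probability that $L_J\delta+\sigma|Z|>\tau\eta$ tends to 0. The probability that $Y$ is within $\tau\eta$ of a cut point tends to $2\tau$, by $L^1$ approximation of $f_Y$ with step functions. As $\tau$ is arbitrary, $\PP(N\ne0)\to0$. Thus $A\to0$ by \eqref{eq:gibbs}, and \eqref{eq:reduce} applies.

\emph{Equality in (c).} The secant slope
\[
\hat S=|g_J(\xi+\delta/2)-g_J(\xi-\delta/2)|/\delta\le L_J
\]
is a function of $([X]_\delta,J)$. Almost surely $g_J$ is differentiable at $X$, so $\hat S\to S$ and $|W-T|\le(S/2+o(1))\delta$. Fix $\tau>0$. Put $N=0$ if $|W-T|\le(\hat S+\tau)\delta/2$, and otherwise put
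\[
N=\operatorname{sgn}(W-T)\,\lceil|W-T|/\delta\rceil .
\]
Then $\PP(N\ne0)\to0$ and eventually $|N|\le1+L_J+|Z|$, so $H(N)\to0$.

Given $([X]_\delta,J,N)$, the variable $W$ lies in a known interval. Its length is $(\hat S+\tau)\delta$ if $N=0$, and $\delta$ otherwise. Once $\tau\delta\ge2\eta$, an interval of length $t\delta$ meets at most $(t+\tau)\delta/\eta$ cells. Therefore
\begin{align*}
A\le{}&H(N)+\log(\delta/\eta)+\E\big[\mathbf{1}_{\{N=0\}}\log(\hat S+2\tau)\big]\\
&+\PP(N\ne0)\log(1+\tau).
\end{align*}
By dominated convergence the expectation tends to $\E\log(S+2\tau)$, which decreases to $\lambda$ as $\tau\downarrow0$. So $A\le\log(\delta/\eta)+\lambda+o(1)$. Substituting in \eqref{eq:reduce} and using $c_Y-\lambda=c_X$ completes the proof.
\end{proof}

The behavior of $U_n$ is governed by
\begin{align}
m_n&=\min\{\log R_X-c_X,\ \log R_Y-c_Y\},\\
u_n&=\tfrac12\log^+\frac{B}{R_XR_Y}.
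\end{align}
Informally, $u_n$ is the information that the budget can resolve, and $m_n$ is the amount by which the best fine grid falls short of its normalizer. Since $h(X)\le\log\rho_X$ and $h(Y)\le\log\rho_Y$, we have $\liminf m_n\ge0$.

A grid with a fixed number of rows can also approach a perfect score, through the following coincidence. Fix $r\ge2$, and suppose that along a subsequence of sample sizes the cut points of $Q_r$ converge in $[-\infty,\infty]$ to those of a partition $Q$. We call $Q$ a \emph{balanced cut} if $I(X;Q)=\log r$. This means that its $r$ intervals have exactly equal probabilities and that $X$ determines which one contains $Y$. Balanced cuts of the other axis are defined symmetrically.

For bounded $Y$, the only candidates are the partitions $Q_r^*$. For unbounded $Y$, at most one cut point stays finite, so a balanced cut requires $r=2$ and a sample midrange that accumulates at a median.

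\begin{theorem}\label{th:main}
For a curve association, the following hold with probability one.
\begin{itemize}
\item[(i)] If $u_n/(1+|m_n|)\to\infty$, then $U_n\to1$ and
\[
1-U_n\le\frac{m_n+o(1+|m_n|)}{u_n}.
\]
\item[(ii)] Suppose there is no balanced cut. Then $\liminf m_n>0$, and $U_n\to1$ if and only if $u_n/m_n\to\infty$. In that case
\[
1-U_n\sim m_n/u_n .
\]
\item[(iii)] If each of $X$ and $Y$ is unbounded on exactly one side, then, with no further condition,
\[
1-U_n\sim m_n/(m_n+u_n).
\]
\end{itemize}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:main}]
Steps 1--3 are valid along any subsequence of sample sizes.

\emph{Step 1: from the data to Lemma \ref{lem:quant}.} Take any sequence of admissible grids. Let $\delta=R_X/k$ and $\eta=R_Y/\ell$, with offsets $x_{\min}$ and $y_{\min}$. We claim that
\begin{equation}\label{eq:transfer}
\hat I(k,\ell)=I([X]_\delta;[Y]_\eta)+o(1).
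\end{equation}
Number the columns $0,\dots,k-1$ and put $N=[X]_\delta-P_k$. Then $N=0$ on $[x_{\min},x_{\max})$, so $\PP(N\ne0)\le2n^{-\epsilon/3}$ by Lemma \ref{lem:sample}. If $x_1$ is the first observation, then $|N|\le1+|X-x_1|/\delta$. Since $1/\delta=O(n)$,
\[
\log^+|N|\le\mathbf{1}_{\{N\ne0\}}\big(\log(1+|X-x_1|)+O(\log n)\big).
\]
Thus $H(N)\to0$ by \eqref{eq:gibbs}. The same holds for $N'=[Y]_\eta-Q_\ell$. As $P_k$ and $Q_\ell$ are functions of $[X]_\delta$ and $[Y]_\eta$,
\[
0\le I([X]_\delta;[Y]_\eta)-I(P_k;Q_\ell)\le H(N)+H(N').
\]
Lemma \ref{lem:sample} now yields \eqref{eq:transfer}. Because $\min(1/\delta,1/\eta)^2\le B/(R_XR_Y)$, Lemma \ref{lem:quant}(a) also gives
\begin{equation}\label{eq:cap}
\hat I(k,\ell)\le u_n+O(1).
\end{equation}

\emph{Step 2: a good grid.} We show that if $u_n\to\infty$, then
\begin{equation}\label{eq:upper}
1-U_n\le\frac{m_n+o(1+|m_n|)}{m_n+u_n}.
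\end{equation}
For those $n$ with $m_n=\log R_Y-c_Y$, choose
\[
k=\lfloor R_Xe^{u_n}\rfloor,\qquad \ell=\lfloor R_Ye^{u_n-\sqrt{u_n}}\rfloor .
\]
Both tend to infinity and $k\ell<B$. Moreover $\eta\to0$ and $\delta=o(\eta)$. By \eqref{eq:transfer} and Lemma \ref{lem:quant}(b),
\[
\hat I(k,\ell)=\log\ell-m_n+o(1).
\]
Now $U_n\ge\hat I(k,\ell)/\log\ell$, and
\[
\log\ell=m_n+u_n-\sqrt{u_n}+O(1)\sim m_n+u_n .
\]
This gives \eqref{eq:upper}. For the remaining $n$, exchange the two exponents in the choice of $k$ and $\ell$, and use Lemma \ref{lem:quant}(c).

\emph{Step 3: no fine grid does better.} Suppose $\liminf m_n>0$ and $m_n+u_n\to\infty$. We show that admissible grids with $t=\log\min(k,\ell)\to\infty$ satisfy
\begin{equation}\label{eq:lower}
1-\frac{\hat I(k,\ell)}{t}\ge(1-o(1))\frac{m_n}{m_n+u_n}.
\end{equation}
Passing to subsequences, we may assume $\ell\le k$; the other case uses Lemma \ref{lem:quant}(c) in place of (b). We may also assume that $\eta$ is bounded away from 0 or tends to 0. In the first case $\hat I=O(1)$ by Lemma \ref{lem:quant}(a), so the left side of \eqref{eq:lower} tends to 1. In the second case Lemma \ref{lem:quant}(b) gives
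\[
d:=t-\hat I\ge\log R_Y-c_Y-o(1)\ge(1-o(1))m_n .
\]
The left side of \eqref{eq:lower} is $d/(d+\hat I)$, which increases in $d$ and decreases in $\hat I$. So \eqref{eq:cap} proves \eqref{eq:lower}.

\emph{Step 4: conclusion.} Part (i) follows from \eqref{eq:upper}.

For (ii), suppose that $\log R_Y-c_Y\to0$ along a subsequence. Then $\rho_Y<\infty$, $h(Y)=\log\rho_Y$ and $H(Y|X)=0$. So $Y$ is uniform and is a function of $X$, and $Q_2^*$ is a balanced cut. The same applies to $X$. Hence $\liminf m_n>0$, and by (i), $u_n/m_n\to\infty$ implies $U_n\to1$.

Conversely, let $U_n\to1$ and take optimal grids. Suppose that along a subsequence, say, $\ell=r\le k$ with $r$ fixed. Along a further subsequence the cut points of $Q_r$ converge to those of some $Q$. Since $Y$ has no atoms,
\[
\log r=\lim\hat I(k,r)\le\lim I(X;Q_r)=I(X;Q),
\]
and $Q$ is balanced, a contradiction. So $t\to\infty$. Then $\hat I\sim t$, and \eqref{eq:cap} forces $u_n\to\infty$. Now \eqref{eq:upper} and \eqref{eq:lower} give $1-U_n\sim m_n/(m_n+u_n)$. As this tends to 0, we get $u_n/m_n\to\infty$ and the stated rate.

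For (iii), note that $m_n\to\infty$. For fixed $r$, all cut points of $P_r$ and $Q_r$ escape to infinity, so $H(P_r)$ and $H(Q_r)$ tend to 0. Grids with bounded $\min(k,\ell)$ therefore have scores tending to 0, and \eqref{eq:lower} holds for every sequence of admissible grids. The matching upper bound is \eqref{eq:upper} along subsequences with $u_n\to\infty$. It is trivial along subsequences with $u_n$ bounded, where $m_n/(m_n+u_n)\to1$.
\end{proof}

\begin{corollary}\label{cor:bounded}
For a bounded curve association with no balanced cut, $(1-U_n)\log B\to2m$ almost surely, where
\[
m=\min\{\Delta_X+H(X|Y),\ \Delta_Y+H(Y|X)\}>0 .
\]
If $Y$ is a function of $X$ and both ranges are $[0,1]$, then $m=\Delta_Y+\min(0,\lambda)$.
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:bounded}]
Here $m_n\to m$ and $u_n\sim\frac12\log B$, so Theorem \ref{th:main}(ii) applies. The last formula follows from Lemma \ref{lem:identity}.
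\end{proof}

\begin{corollary}\label{cor:tails}
Let $X,Y\ge0$ form a curve association with $\PP(X>t)=t^{-1/a+o(1)}$ and $\PP(Y>t)=t^{-1/b+o(1)}$ as $t\to\infty$, where $a,b>0$. Let $B=n^\beta$ with $0<\beta<1$. Then, almost surely,
\[
U_n\to\begin{cases}\dfrac{\beta-a-b}{\beta-|a-b|},&\beta>a+b,\\[2mm]0,&\beta\le a+b.\end{cases}
\]
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:tails}]
For small $\tau>0$, both $\PP(X>n^{a+\tau})$ and $\PP(X\le n^{a-\tau})^n$ are summable. By Borel--Cantelli, $\log R_X\sim a\log n$, and likewise $\log R_Y\sim b\log n$. Thus $m_n/\log n\to\min(a,b)$ and $2u_n/\log n\to\max(\beta-a-b,0)$. Apply Theorem \ref{th:main}(iii).
\end{proof}

For bounded data, H\"older continuity already gives the order $1/\log B$. The exponent affects only the constant.

\begin{proposition}\label{pro:holder}
Let $X$ be bounded and let $g:\mathbb{R}\to\mathbb{R}$ be H\"older of order $\gamma\in(0,1]$. If $Y=g(X)$ has a density and $\Delta_Y<\infty$, then, almost surely,
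\[
\limsup\,(1-U_n)\log B\le(1+1/\gamma)\Delta_Y .
\]
For every $\gamma$, the factor $1+1/\gamma$ is the smallest possible.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{pro:holder}]
Fix $0<\theta<\gamma/(1+\gamma)$, and take $\ell=\lfloor B^\theta\rfloor$ and $k=\lfloor B^{1-\theta}/2\rfloor$. Then $\delta^\gamma=o(\eta)$. The proofs of \eqref{eq:marg} and \eqref{eq:transfer} apply unchanged. So does the proof of equality in Lemma \ref{lem:quant}(b), with constant $J$, $\sigma=0$ and $|Y-T|=O(\delta^\gamma)$. Hence $\hat I(k,\ell)=\log\ell-\Delta_Y+o(1)$. Letting $\theta\uparrow\gamma/(1+\gamma)$ proves the bound.

For $\gamma=1$, the parabola in Section \ref{sec:ex} attains it. For $\gamma<1$ we use a self-affine function of the classical Peano type. Take an integer $r\ge2$ and an odd $q\ge3$, and put $M=qr$ and $\gamma'=\log r/\log M$. Let $\phi_1$ be the zigzag from $(0,0)$ to $(1,1)$ with $q$ linear pieces of equal width, each of height 1. View it as $M$ segments of width $1/M$ and height $1/r$. Replace each segment by an affine copy of $\phi_1$ with the same endpoints, and iterate.

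The uniform limit $\phi$ maps each $M$-adic interval of length $M^{-j}$ onto an interval of length $r^{-j}$, carrying the uniform law to the uniform law. In particular, $\phi$ is H\"older of order $\gamma'$. Let $X$ be uniform on $[0,1]$ and $Y=\phi(X)^2$, so that $\Delta_Y=1-\log2>0$. With offset 0, we have $I([X]_{M^{-j}};Y)=j\log r$. Choose $j$ with $M^{j-1}<k\le M^j$. Once $R_X>1/2$, each $M$-adic cell meets at most three columns, so
\begin{equation}\label{eq:rough}
\hat I(k,\ell)\le\gamma'\log k+O(1).
\end{equation}

There is no balanced cut. Indeed, the first row of $Q^*_s$ has probability $s^{-1/2}\ne1/s$. Also, for $x\le1/q$, the points $x$ and $x+1-1/q$ have the same image but lie in different columns of $P^*_s$.

Since $U_n\to1$, the argument in Step 4 shows that optimal grids have $\min(k,\ell)\to\infty$. By \eqref{eq:rough}, they eventually have $\ell<k$ and $\log\ell\le(\gamma'+o(1))\log k$. Hence $\log B\ge(1+1/\gamma'-o(1))\log\ell$. By \eqref{eq:marg} and \eqref{eq:transfer}, $\hat I\le\log\ell-\Delta_Y+o(1)$. Therefore
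\[
\liminf\,(1-U_n)\log B\ge(1+1/\gamma')\Delta_Y .
\]
The available $\gamma'$ are dense in $(0,1)$, so we may let $\gamma'\downarrow\gamma$.
\end{proof}

The theorem also supplies an exact rate for the convergence of the MIC on curves that was proved in \cite{mic}.

\begin{corollary}\label{cor:mic}
Let the distribution functions $F_X$ and $F_Y$ be continuous, and let $(F_X(X),F_Y(Y))$ be a curve association. Suppose that no partition of either axis into $r\ge2$ equiprobable intervals is determined by the other variable. Then, almost surely,
\[
(1-\MIC)\log B\to2\min\{H(X|Y),H(Y|X)\}.
\]
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:mic}]
The MIC depends only on ranks, so we may take both marginals uniform on $[0,1]$. The upper bound follows from $\MIC\ge U_n$ and Theorem \ref{th:main}(i).

For the lower bound, take optimal grids with, say, $\ell\le k$ and row partition $Q$. Since $\log\ell\le\frac12\log B$, the quantity $d=(1-\MIC)\log\ell$ is bounded. By Lemma \ref{lem:sample},
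\[
d\ge\big(\log\ell-H(Q)\big)+H(Q|X)-o(1).
\]
If $\ell$ stayed bounded along a subsequence, then $d\to0$ there, and a limit of the partitions $Q$ would violate the hypothesis. So $\ell\to\infty$.

A row of probability $p$ forces $\log\ell-H(Q)\ge p\log\ell-\log2$. Hence the mesh of $Q$ in $[0,1]$ tends to 0. The proof of \eqref{eq:fatou} uses only this property of the partition, and gives $d\ge H(Y|X)-o(1)$. Finally, $(1-\MIC)\log B\ge2d$.
\end{proof}

\subsection{Noisy Setting}
For bounded noise, the authors in \cite{mb} have bounded the U-MIC from below using a grid with two rows. Here we determine the effect of small noise exactly. The dataset is now $\{(x_i,y_i+\sigma_nz_i)\}_{i\le n}$, where the $z_i$ are i.i.d.\ copies of the variable $Z$ of Lemma \ref{lem:quant}, independent of the noiseless data, and $\sigma_n\to0$.

The range $R_Y$ and the cut points of $Q_\ell$ are computed from the noisy values. The constants $c_X$ and $c_Y$, and the condition $I(X;Q)=\log r$ for a balanced cut, still refer to the noiseless law.

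\begin{theorem}\label{th:noise}
Parts (i) and (ii) of Theorem \ref{th:main} hold for the noisy dataset, with
\[
u_n=\min\Big\{\tfrac12\log^+\frac{B}{R_XR_Y},\ \log\frac1{\sigma_n}\Big\}.
\]
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:noise}]
We check the four steps with $W=Y+\sigma_nZ$ as the second variable. Each fixed observation converges to its noiseless value. Hence $\liminf R_Y\ge\rho_Y$, and $\liminf m_n\ge0$ as before.

In Step 1, Lemma \ref{lem:sample} allows the law to depend on $n$. The distance from $W$ to its first observed value is at most $|Y|+|Z|+|y_1|+|z_1|$, which provides the domination needed for \eqref{eq:transfer}. The third term in Lemma \ref{lem:quant}(a) gives \eqref{eq:cap} for the new $u_n$.

In Step 2, the grid remains admissible because $u_n$ is at most the first term of the minimum. The larger mesh is asymptotic to $e^{-u_n+\sqrt{u_n}}$, while $\sigma_n\le e^{-u_n}$. So the equality cases of Lemma \ref{lem:quant} apply. Step 3 is unchanged.

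In Step 4, if $\log R_Y-c_Y\to0$ along a subsequence, then also $R_Y\to\rho_Y<\infty$ there. The sample extremes then converge to the endpoints of the range of $Y$, so $Q_2^*$ is again a balanced cut. Finally, if the cut points of $Q_r$ converge to those of $Q$, then $\PP(Q_r(W)\ne Q(Y))\to0$, because $W\to Y$ and $Y$ has no atoms. Thus $I(X;Q_r(W))\to I(X;Q(Y))$, and the rest of the argument for (ii) is the same.
\end{proof}

\begin{corollary}\label{cor:noise}
Let $(X,Y)$ and $m$ be as in Corollary \ref{cor:bounded}. If $\sigma_n\max_{i\le n}|z_i|\to0$ almost surely, then, almost surely,
\[
1-U_n\sim\frac{m}{\min\{\frac12\log B,\ \log(1/\sigma_n)\}}.
\]
If $Z$ is bounded, then the limit at a fixed noise level satisfies
\[
1-U_\infty(X,Y+\sigma Z)\sim\frac{m}{\log(1/\sigma)}\qquad(\sigma\downarrow0).
\]
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:noise}]
The sample extremes have the same limits as without noise. So there is no balanced cut and $m_n\to m$, and Theorem \ref{th:noise} gives the first claim.

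For the second, let $s_j\downarrow0$. By Proposition \ref{pro:limit}, we can choose increasing $n_j$ with $B(n_j)\ge s_j^{-2}$ such that, at noise level $s_j$,
\[
\PP\big(|U_{n_j}-U_\infty(X,Y+s_jZ)|>s_j\big)\le2^{-j}.
\]
Put $\sigma_n=s_j$ for $n_{j-1}<n\le n_j$. The first claim along $n_j$, together with Borel--Cantelli and $s_j\log(1/s_j)\to0$, gives the result.
\end{proof}

The first claim covers all bounded noise with $\sigma_n\to0$, and Gaussian noise with $\sigma_n\sqrt{\log n}\to0$. In these cases noise leaves the leading term unchanged exactly when $\sigma_n\le B^{-1/2+o(1)}$.

\section{Worked Examples}\label{sec:ex}
Table \ref{tab:ex} evaluates our formulas for six noiseless associations. The entries are almost sure asymptotics, not simulations.

\begin{table}[ht]
\centering
\caption{Asymptotic value of $1-U_n$ for $B=n^\beta$, $0<\beta<1$.}
\label{tab:ex}
\renewcommand{\arraystretch}{1.25}
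\begin{tabular}{|l||c|}
\hline
Association & $1-U_n\sim$\\
\hline\hline
$Y=4X(1-X)$, $X\sim U[0,1]$ & $2(1-\log2)/\log B$\\
Uniform law on a circle & $2\log(8/\pi)/\log B$\\
$Y=X^2$, $X$ standard normal & $\log\log n/\log B$\\
$Y=X$, exponential & $2\log\log n/\log B$\\
$Y=X$, standard log-normal & $2\sqrt{2\log n}/\log B$\\
$Y=X$, $\PP(X>t)=t^{-\alpha}$, $t\ge1$ & $\min\{1,2/(\alpha\beta)\}$\\
\hline
\end{tabular}
\end{table}

For the parabola, $\Delta_Y=1-\log2$, $\Delta_X=0$ and $H(X|Y)=\log2$. For the circle, both divergences are $\log(4/\pi)$ and both conditional entropies are $\log2$. In the last four rows, $m_n$ is asymptotic to $\frac12\log\log n$, $\log\log n$, $\sqrt{2\log n}$ and $\alpha^{-1}\log n$, respectively. On every axis, balanced cuts are ruled out by a reflection symmetry, by a strictly monotone density, or by the variable being unbounded on exactly one side.

In the five functional examples $1-\MIC=O(n^{-2})$, since one can split the $y$-values at their sample median and use at most three columns. For these, the table also gives the exact error of the U-MIC as an approximation to the MIC. For the circle, the transformed pair is uniform on the boundary of a tilted square, and Corollary \ref{cor:mic} gives $1-\MIC\sim2\log2/\log B$. The approximation error is then asymptotic to $2\log(4/\pi)/\log B$.

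Three examples show that our hypotheses cannot simply be dropped. First, with the usual $\beta=0.6$ and $\alpha\le10/3$, the last row gives $U_n\to0$ for $Y=X$. So the guarantee of \cite{mb} does not extend from the unit square to all unbounded data.

Second, a bounded derivative alone does not suffice even on the unit square. Let $X\sim U[0,1]$ and $Y=\max(X-\theta,0)^2$ with $0<\theta<1$. Conditioning on whether $Y=0$ bounds both informations in Proposition \ref{pro:limit} by $H_2(\theta)+(1-\theta)\log r$. Hence $U_\infty\le1-\theta+H_2(\theta)/\log2$, which tends to 0 as $\theta\to1$. Some condition such as those of Corollary \ref{cor:borel} is needed.

Third, a balanced cut can change the rate. If $Y=X$ has the symmetric triangular density, then $\Delta_X=\Delta_Y>0$. However, the fraction of points below the sample midrange is $1/2+O_P(n^{-1/2})$, so the 2-by-2 grid gives $1-U_n=O_P(1/n)$.

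\section{Conclusion}\label{sec:con}
In this paper we determined the limit of the U-MIC for bounded data and showed that its convergence to 1 on functional relationships requires no smoothness. For curve associations without a balanced cut, we characterized convergence to 1 and found its exact rate in terms of the sample ranges and four entropies. On bounded data the rate is $1/\log B$, while power-law tails lower the limit itself. Small noise caps the usable information at $\log(1/\sigma_n)$. When a balanced cut is present, we proved only an upper bound on $1-U_n$, and the true rate can be much faster.

\end{document}
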